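# Antithetic Gaussian Particle Flow: Out-of-Sample Guarantees for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Particle Flow fits the order $D^2$ parameters of a $D$-dimensional Gaussian on one fixed set of $N$ draws. We ask what its empirical objective says about the true Kullback–Leibler divergence when $N\ll D^2$. For every log-concave target, without smoothness or conditioning assumptions, order $D\log D$ draws give an answer if they come in antithetic pairs. Shrink the fitted Gaussian by a polylogarithmic factor and discard a tail of superpolynomially small mass. With high probability, the true divergence then exceeds the empirical one by $O(D\log\log D)$, simultaneously for all configurations whose empirical divergence is at most a small constant times $N$. With order $D\log^4D$ draws, a shrinking factor $O(\log D)$ suffices. This order is optimal, even for global minimizers and even with $D^{2-\varepsilon}$ draws. With at most $D^{2-\varepsilon}$ independent draws, global minimizers can require a factor that is a power of $D$.

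## 1. Introduction

*Gaussian Particle Flow* **(GPF)** draws its particles once and moves them by affine maps so as to decrease an empirical free energy. Galy-Fajou et al. (2020) showed that $D+1$ particles recover a Gaussian target exactly. They left open the effect of the empirical approximation when particles are few. The danger is overfitting: the algorithm tunes order $D^2$ parameters on the same draws that it uses to score them. Generic guarantees for such problems require as many draws as parameters, or depend on Lipschitz and curvature constants of the target.

This paper gives a guarantee with nearly linearly many particles and universal constants. It covers all log-concave targets, including skewed, nonsmooth and constrained ones. The only change to the flow is to start it from antithetic pairs. For every configuration whose empirical objective is not too large, the fitted Gaussian obeys an out-of-sample bound once it is shrunk by a polylogarithmic factor and a negligible tail is removed (Theorem 2). At minimizers, the resulting divergence has the best order that Gaussians allow in the worst case (Theorem 3). For $CD\log^4D\le N\le D^{2-\varepsilon}$, the worst-case shrinking factor is of order exactly $\log D$ with pairs, and at least a power of $D$ without them (Theorem 4). The main tool is an inequality for norms: order $D$ Gaussian vectors control, up to logarithms, the Gaussian mean of all linear images of a fixed norm (Theorem 1).

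## 2. Antithetic Gaussian Particle Flow

### 2.1. Empirical and true free energy

Throughout, $D\ge3$, the letters $c,C$ denote positive universal constants, and $\xi$ is a standard Gaussian vector with law $\gamma$. The target is $p=e^{-\varphi}/Z$. Here $\varphi:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and $0<Z<\infty$.

For particles $x_1,\dots,x_N$ with mean $m$ and nonsingular covariance $\hat\Sigma=\frac1N\sum_i(x_i-m)(x_i-m)^\top$, put

$$\widehat{\mathrm{KL}}=\frac1N\sum_{i=1}^N\varphi(x_i)-\frac12\log\det(2\pi e\hat\Sigma)+\log Z. \tag{1}$$

Up to an additive constant, this is the empirical free energy of GPF. It is the in-sample version of $\mathrm{KL}[\mathcal N(m,\hat\Sigma)\|p]$. For a *shrinking factor* $L\ge1$, write

$$q_L=\mathcal N(m,\hat\Sigma/L^2).$$

Appendix A discusses earlier work on objectives of this kind.

### 2.2. Particle dynamics

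With $g_i=\nabla\varphi(x_i)$ and $\bar g=\frac1N\sum_ig_i$, one step of GPF is

$$x_i\leftarrow x_i-\eta_1\bar g-\eta_2A(x_i-m),\qquad A=\frac1N\sum_jg_j(x_j-m)^\top-I.$$

All particles undergo the same affine map. For independent standard Gaussian draws $\xi_1,\dots,\xi_n$, the dynamics therefore preserve each of the following forms.

- **Independent configurations:** the $N=n$ points $v+\Gamma\xi_i$. This is the original algorithm.
- **Antithetic configurations:** the $N=2n$ points $m\pm\Gamma\xi_i$.

Our upper bounds are uniform over configurations. They hold for any step sizes and stopping rule, and for any other optimizer of $(m,\Gamma)$.

### 2.3. Guarantees

**Norms.** We start with the case where the potential is a norm.

**Theorem 1** *Fix a norm $\|\cdot\|$ on $\mathbb R^D$. With probability at least $1-e^{-cn}$,*

$$\mathbb E\|\Gamma\xi\|\le C\Lambda\cdot\frac1n\sum_{i=1}^n\|\Gamma\xi_i\|\qquad\text{for all }\Gamma\in\mathbb R^{D\times D}, \tag{2}$$

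*where (a) $\Lambda=\log^2D$ if $n\ge CD$, and (b) $\Lambda=\log D$ if $n\ge CD\log^4D$.*

**Proof:** See Appendices B, C and D.

The sample size in (a) has optimal order, since for $n<D$ a nonzero $\Gamma$ annihilates all draws. The norm must be fixed before the draws. If its unit ball is $\mathrm{conv}(\pm\xi_i)$, then $\|\xi_i\|\le1$, while $\|\xi\|\ge|\xi|^2/\max_i|\langle\xi,\xi_i\rangle|$ is typically at least $c\sqrt{D/\log n}$.

**General log-concave targets.** Every Gaussian has infinite divergence from a target with bounded support. A statement that covers all targets must therefore discard a small tail.

**Theorem 2** *Fix a log-concave target and use $N\ge CD\log D$ antithetic particles. Let $\Lambda=\log D$ if $N\ge CD\log^4D$, and $\Lambda=\log^2D$ otherwise. With probability at least $1-e^{-cN}$, the following holds for every configuration with $\widehat{\mathrm{KL}}\le cN$ and every $L\ge C\Lambda$.*

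*There is a convex set, symmetric about $m$ and of $q_L$-probability at least $1-e^{-cL^2}$, such that $q_L$ conditioned on this set, denoted $\tilde q_L$, satisfies*

$$\mathrm{KL}[\tilde q_L\|p]\le\widehat{\mathrm{KL}}+D\log L+2. \tag{3}$$

*If $\nabla\varphi$ is $\beta$-Lipschitz on $\mathbb R^D$, then also*

$$\mathrm{KL}[q_L\|p]\le\widehat{\mathrm{KL}}+D\log L+1+\beta\,\mathrm{tr}(\hat\Sigma)\,e^{-cL^2}. \tag{4}$$

**Proof:** See Appendix E.

The target need not be symmetric. Since $e^{-cL^2}\le D^{-\log D}$, the last term in (4) is negligible whenever $\beta\,\mathrm{tr}(\hat\Sigma)$ is polynomial in $D$.

**Minimizers.** Restricted to lower-triangular $\Gamma$ with positive diagonal, the minimization of (1) is a convex problem. Call its optimal value the *Cholesky value*.

**Theorem 3** *In the setting of Theorem 2, take $L=C\Lambda$. With probability at least $1-N^{-1}-e^{-cN}$, every configuration whose $\widehat{\mathrm{KL}}$ is at most the Cholesky value plus $D$ satisfies*

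$$\mathrm{KL}[\tilde q_L\|p]\le CD\log\log N.$$

*Conversely, let $p$ be uniform on a cube. Every Gaussian conditioned on an event of probability at least $1/2$ has divergence at least $\frac D2\log\log D-CD$ from $p$.*

**Proof:** See Appendix F.

Thus one convex problem with order $D\log D$ fixed draws attains the optimal worst-case order $D\log\log D$. The guarantee also covers the global minimizers of (1), and any descent started from the Cholesky solution.

## 3. Hard Targets

The next result shows that both the logarithm and the pairing are needed. It concerns near-minimizers of (1) over unrestricted $\Gamma$, which is the parametrization of GPF.

**Theorem 4** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds for all sufficiently large $D$ and all even $N$ with $CD\le N\le D^{2-\varepsilon}$. For each sampling scheme there is a log-concave target, fixed before the draws, such that with probability at least $0.99$ every configuration within $1$ of the infimum of (1) satisfies*

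$$q_L(\operatorname{supp}p)\le L/L_*\qquad\text{for all }L\ge1.$$

*Here (a) $L_*=c_\varepsilon\log D$ for antithetic particles, and (b) $L_*=D^{c_\varepsilon}$ for independent particles. In the same range of sample sizes, the factor in (2) must be at least $c_\varepsilon\log D$ for some norm.*

**Proof:** See Appendix G.

In these examples most coordinates have a Gaussian potential, under which the cloud can be rotated at no cost. A suitable rotation makes those coordinates imitate, on the particles only, a nonlinear function of the remaining ones. The particles then satisfy constraints that fresh samples violate. With independent draws and one-sided constraints, an even polynomial does this very efficiently. Pairing excludes that mechanism.

## 4. Conclusion

On log-concave targets, order $D\log D$ antithetic particles give GPF an out-of-sample guarantee with universal constants, after shrinking and removal of a small tail. For $CD\log^4D\le N\le D^{2-\varepsilon}$ the optimal shrinking factor is of order $\log D$, while independent particles can require a power of $D$. We have not shown that the unrestricted flow reaches a global minimizer. It is also open whether Theorem 1(b) holds for $n\ge CD$, and whether the failure in Theorem 4(b) occurs for Cholesky minimizers.

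## Appendix A. Related Work

**Particle and fixed-sample inference.** Liu et al. (2023) study GPF as a form of Gaussian–Stein variational gradient descent, with finite-particle guarantees for Gaussian targets. Balasubramanian et al. (2026) prove uniform-in-time propagation of chaos for Stein dynamics. Giordano et al. (2024) and Burroni et al. (2024) study variational inference with fixed draws, and note that the full-covariance problem degenerates when $N<D$. Methods that use fresh draws have guarantees for smooth, strongly log-concave targets in terms of the condition number (Lambert et al., 2022).

**Generalization.** The general bounds for scenario optimization and convex empirical risk minimization scale with the number of parameters (Calafiore and Campi, 2006; Feldman, 2016). Likewise, the net argument of Schechtman (1987) gives (2) with a constant factor once $n\ge CD^2$. The closest result we know for $n$ of order $D$ is due to Galicer et al. (2021), who build on Gluskin (1981). They bound the *determinant* of any map that sends a random polytope into a fixed convex body. A determinant bound does not say where fresh samples land, which is what (2) controls.

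**Convex geometry.** For a norm potential, Gaussian variational inference is the $\ell$-position problem, treated as a convex program by Dadush and Vempala (2011). Bizeul (2026) and Paouris and Pathak (2026) give sharp bounds for its population version.

**Borrowed ideas.** Our upper bounds use Pisier's K-convexity theorem, Maurey's approximation of averages by sampling, and Macbeath (1952) regions. The blockwise correction in Appendix D is modelled on the coordinatewise transport of Talagrand (1996). The trigonometric function in Appendix G is inspired by Bourgain's (1984) lower bound for K-convexity. That K-convexity estimates become polynomial without symmetry appears in Banaszczyk et al. (1999).

## Appendix B. Tools and a dual formulation

Write $\hat{\mathbb E}$ for the average over $i\le n$, and $s_1\ge s_2\ge\cdots$ for singular values. We use Gaussian concentration and standard net and random matrix bounds (Vershynin, 2018), together with the following facts.

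**(T1)** If $n\ge CD$, the following event $\Omega_0$ has probability at least $1-e^{-cn}$:
$$\tfrac12I\preceq\hat{\mathbb E}\,\xi_i\xi_i^\top\preceq2I,\qquad\hat{\mathbb E}|\langle y,\xi_i\rangle|\ge|y|/2\quad\text{for all }y.$$

**(T2)** For a closed set $S$ in any dimension, $\mathbb E\exp(\mathrm{dist}(\xi,S)^2/4)\le1/\gamma(S)$ (Maurey, 1991).

**(T3)** Let $f$ take values in the unit ball of a norm $\|\cdot\|_*$ on $\mathbb R^D$, and put $M=\mathbb E[f(\xi)\xi^\top]$. Then $\mathbb E\|M\xi\|_*\le C\log D$. This is Pisier's K-convexity bound (Pisier, 1989, Chapter 2).

**(T4)** Let $G$ be a symmetric convex body and $F$ a subspace of dimension $l$. The standard Gaussian measure of $G\cap F$ in $F$ is at least $\gamma(G)$. By Santaló's inequality, the volumes of $G\cap F$ and of its polar in $F$ have product at most $(2\pi e/l)^l$ (Artstein-Avidan et al., 2015).

Let $\|\cdot\|_*$ be dual to $\|\cdot\|$. Testing against its unit ball shows that, on $\Omega_0$, every norm and every $\Gamma$ satisfy

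$$\max_{|v|\le1}\|\Gamma v\|\le2\,\hat{\mathbb E}\|\Gamma\xi_i\|. \tag{5}$$

This gives (2) with factor $2\sqrt D$. In proving Theorem 1 we may therefore assume that $D$ exceeds a large constant.

For a matrix $M$ with $D$ rows, put $\ell(M)=\mathbb E\|M\xi\|_*$. This is a norm, and it satisfies $\ell(MT)\le\ell(M)\|T\|_{\rm op}$ and $\|Mv\|_*\le2\ell(M)|v|$. Define

$$\nu(\Gamma)=\max\Big\{\sum_ks_k(M^\top\Gamma):\ M\in\mathbb R^{D\times D},\ \ell(M)\le1\Big\}.$$

Apply (T3) to a measurable choice $f(\xi)$ of norming functional for $\Gamma\xi$. Then $\mathrm{tr}(M^\top\Gamma)=\mathbb E\|\Gamma\xi\|$, so

$$\mathbb E\|\Gamma\xi\|\le C\log D\cdot\nu(\Gamma). \tag{6}$$

It remains to bound $\nu(\Gamma)$ by the empirical mean.

## Appendix C. Proof of Theorem 1(a) ($n\ge CD$)

For $\Gamma\ne0$, let $\rho$ be the maximum of $k\,s_k(M^\top\Gamma)$ over $k\le D$ and $\ell(M)\le1$. Then $\nu(\Gamma)\le\rho(1+\log D)$. By (6), it suffices to prove $\hat{\mathbb E}\|\Gamma\xi_i\|\ge c\rho$.

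**A finite family of witnesses.** Take a maximizing pair $(k,M)$ and scale $\Gamma$ so that $\rho=k$. After a rotation of its columns, we can keep $k$ columns of $M$ with $s_k(M^\top\Gamma)=1$.

Fix in advance a $1/8$-net of the $\ell$-unit ball of $\mathbb R^{D\times k}$, of size at most $17^{kD}$. Let $M'$ be a net point within $1/8$ of $M$, and put $B=M'^\top\Gamma$. By maximality of $\rho$, for all $l$,
$$s_l(B)\le k/l,\qquad s_l\big((M-M')^\top\Gamma\big)\le k/(8l).$$
By Weyl's inequality, $B$ belongs to

$$\mathcal B_k=\{B\in\mathbb R^{k\times D}:\ s_l(B)\le k/l\text{ for all }l,\quad s_{\lceil k/2\rceil}(B)\ge1/2\}.$$

For $\delta\in(0,1)$, this class contains a Frobenius $\delta\sqrt k$-net of size at most $\exp(CkD\log(2/\delta))$. To see this, split the singular value decomposition into the index ranges $[l,2l)$, with $l=1,2,4,\dots$. The piece indexed by $l$ has rank at most $l$ and Frobenius norm at most $k/\sqrt l$. Such matrices have a $\delta\sqrt l/8$-net of size $(Ck/(l\delta))^{3lD}$ (Candès and Plan, 2011). The errors sum to less than $\delta\sqrt k/2$, and the logarithms of the sizes sum to at most $CkD\log(2/\delta)$. Moving the centres into $\mathcal B_k$ at most doubles the radius.

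**One witness.** Fix $M'$ and $B'\in\mathcal B_k$. By Markov's inequality,
$$G=\{\eta\in\mathbb R^k:\|M'\eta\|_*\le4,\ |\eta|\le2\sqrt k\}$$
has Gaussian measure at least $1/2$. Let $h_G$ be its support function. Let $F$ be spanned by the first $l=\lceil k/2\rceil$ left singular vectors of $B'$.

By (T4), $G\cap F$ has volume at least $(2\pi)^{l/2}/2\ge1$, so its polar has volume at most $(2\pi e/l)^l$. The projection of $B'\xi$ onto $F$ has density at most $1$. Since $h_G\ge h_{G\cap F}$, the choice $a=1/(4\pi e^5)$ gives

$$\mathbb P\big(h_G(B'\xi)\le ak\big)\le(2\pi e\,ak/l)^l\le e^{-2k}.$$

The probability that this happens for at least half of the draws is at most $2^ne^{-kn}$. Otherwise $\hat{\mathbb E}\,h_G(B'\xi_i)\ge ak/2$.

**Conclusion.** Set $\delta=a/12$. For $n\ge CD$, a union bound over $k$ and both nets has failure probability at most $e^{-cn}$. The function $h_G$ is $2\sqrt k$-Lipschitz. On $\Omega_0$, choosing $B'$ within $\delta\sqrt k$ of $B$ gives

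$$4\,\hat{\mathbb E}\|\Gamma\xi_i\|\ge\hat{\mathbb E}\,h_G(B\xi_i)\ge ak/2-2\sqrt2\,\delta k\ge ak/4.\qquad\blacksquare$$

## Appendix D. Proof of Theorem 1(b) ($n\ge CD\log^4D$)

Appendix C loses a logarithm by using only one scale of singular values. The next lemma treats all scales together. Let $P_k$ be the projection onto the first $k$ coordinates.

**Lemma 5** *Fix the norm $\|\cdot\|_*$, let $D\ge C$, and let $n\ge CD\log^4D$. With probability at least $1-e^{-cn}$, for every $M\in\mathbb R^{D\times D}$ with $\ell(M)\le1$ and every orthogonal $O$, there are $\eta_1,\dots,\eta_n\in\mathbb R^D$ such that*

$$\max_i\|M\eta_i\|_*\le C,\qquad\hat{\mathbb E}|P_k(\eta_i-O\xi_i)|^2\le k/32\quad\text{for all }k\le D.$$

To deduce the theorem, take $M$ attaining $\nu(\Gamma)$. After a rotation of its columns, $M^\top\Gamma=\mathrm{diag}(s)O$ with $O$ orthogonal. Put $s_{D+1}=0$. On $\Omega_0$, summation by parts and Cauchy–Schwarz give

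$$\begin{aligned}C\,\hat{\mathbb E}\|\Gamma\xi_i\|&\ge\hat{\mathbb E}\langle M\eta_i,\Gamma\xi_i\rangle=\sum_k(s_k-s_{k+1})\,\hat{\mathbb E}\langle P_k\eta_i,P_kO\xi_i\rangle\\&\ge\sum_k(s_k-s_{k+1})\Big(\frac k2-\sqrt{k/32}\,\sqrt{2k}\Big)=\frac{\nu(\Gamma)}4.\end{aligned}$$

Together with (6), this proves Theorem 1(b).

**Proof of Lemma 5.** We correct $O\xi_i$ one block of coordinates at a time. The rule for the first $k$ coordinates will have a description of length $O(kD\log^4D)$, although it must anticipate all later columns of $M$.

Let $\epsilon=1/2200$, $k_0=0$, $k_1=\lceil\epsilon^{-1}\log D\rceil$ and $k_{j+1}=\min(2k_j,D)$. The sequence ends at $k_J=D$, with $J\le2\log D$. Put $Q_j=[-D,D]^{k_j}$ and

$$V_j(x)=\mathbb E\|M(x,\xi')\|_*,\qquad x\in\mathbb R^{k_j},$$

where $\xi'$ is standard Gaussian in $\mathbb R^{D-k_j}$. The Gaussian average of $V_j$ over its last block is $V_{j-1}$. Also $V_0\le1$ and $V_J(x)=\|Mx\|_*$.

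**Step 1: short descriptions of $V_j$.** Let $\delta=1/(20J)$ and $j\ge2$. The map $v\mapsto\|Mv\|_*$ is $2$-Lipschitz. For fixed $x$, an average over $r$ independent copies of $\xi'$ therefore differs from $V_j(x)$ by more than $\delta$ with probability at most $2e^{-r\delta^2/8}$.

The cube $Q_j$ has a $\delta$-net of size $e^{Ck_j\log D}$. Hence for $r=\lceil Ck_j\log^3D\rceil$ there exist $\xi_1',\dots,\xi_r'$, each of length at most $2\sqrt D$, such that

$$\Big|V_j(x)-\frac1r\sum_{l\le r}\Big\|\sum_{t\le k_j}x_tMe_t+M(0,\xi_l')\Big\|_*\Big|\le5\delta\qquad\text{on }Q_j.$$

The $k_j+r$ vectors $Me_t$ and $M(0,\xi'_l)$ lie in the $\|\cdot\|_*$-ball of radius $D$. Round them to a fixed $D^{-3}$-net of that ball, of size at most $(3D^4)^D$. We obtain a nonnegative convex function $W_j$ with

$$|W_j-V_j|\le1/(2J)\quad\text{on }Q_j.$$

As $M$ varies, there are at most $\exp(Ck_jD\log^4D)$ possible functions $W_j$.

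For $j=1$, take $\|M(x,0)\|_*+2$ and round the columns in the same way. The resulting function satisfies $V_1\le W_1\le V_1+3$ on $Q_1$, and there are at most $\exp(CD\log^2D)$ possibilities.

It follows that $\mathbb E[W_1(\xi)\mathbf 1_{Q_1}(\xi)]\le4$. For $j\ge2$ and $x\in Q_{j-1}$,

$$\mathbb E\big[W_j(x,\xi)\mathbf 1_{Q_j}(x,\xi)\big]\le W_{j-1}(x)+1/J. \tag{7}$$

**Step 2: short descriptions of $O$.** Round the entries of $O$ to multiples of $D^{-10}$ and apply Gram–Schmidt to the rows. The Gram matrix of the rounded rows is $I+O(D^{-8})$ in Frobenius norm, so the resulting orthogonal matrix $O'$ satisfies $\|O-O'\|_F\le D^{-1}$. Its first $k$ rows depend only on the first $k$ rounded rows. They therefore take at most $e^{CkD\log D}$ values.

**Step 3: the correction.** Let $\tau_j=10/\epsilon+2j/J$ and $S_j=\{x\in Q_j:W_j(x)\le\tau_j\}$. Markov's inequality gives $\gamma(S_1)\ge e^{-\epsilon}$. For $j\ge2$ and $x\in S_{j-1}$, Markov's inequality and (7) give

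$$\gamma\{y:(x,y)\in S_j\}\ge\frac1{J\tau_j}-2De^{-D^2/2}\ge\frac1D\ge e^{-\epsilon k_j}.$$

Let the first block of $\eta_i$ be the point of $S_1$ nearest to the first block of $O'\xi_i$. Given the first $j-1$ blocks $x$ of $\eta_i$, let its $j$th block be the point of $\{y:(x,y)\in S_j\}$ nearest to the $j$th block of $O'\xi_i$. Denote the distance moved in block $j$ by $d_{ij}$. At the end $\eta_i\in S_J$, so $\|M\eta_i\|_*\le\tau_J+1\le C$.

**Step 4: the cost.** The numbers $d_{ij}$ depend on $(M,O)$ only through $W_1,\dots,W_j$ and the first $k_j$ rows of $O'$. Fix one possible value of this tuple. Put $b_1=1$, and $b_j=k_j$ for $j\ge2$.

The $j$th block of $O'\xi_i$ is standard Gaussian and independent of the earlier blocks. Applying (T2) conditionally on those blocks gives $\mathbb Ee^{d_{ij}^2/4}\le e^{\epsilon b_j}$. By independence over $i$,

$$\mathbb P\big(\hat{\mathbb E}\,d_{ij}^2>8\epsilon b_j\big)\le e^{-\epsilon nb_j}.$$

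There are at most $\exp(Cb_jD\log^4D)$ tuples. So with probability at least $1-e^{-cn}$, we have $\hat{\mathbb E}\,d_{ij}^2\le8\epsilon b_j$ for all $j$ and all $(M,O)$.

If $k_{j-1}<k\le k_j$, then $b_1+\dots+b_j\le4k$, and so $\hat{\mathbb E}|P_k(\eta_i-O'\xi_i)|^2\le32\epsilon k$. On $\Omega_0$ we also have $\hat{\mathbb E}|(O-O')\xi_i|^2\le2D^{-2}\le\epsilon$. Hence $\hat{\mathbb E}|P_k(\eta_i-O\xi_i)|^2\le66\epsilon k\le k/32$. $\blacksquare$

## Appendix E. From norms to log-concave targets

We prove Theorem 2. Normalize $Z=1$. Antithetic particles see only the symmetrization of $\varphi$ about $m$. The level sets of these symmetrizations form a family of norms with just $D+1$ parameters.

**Step 1: the family of norms.** Let $P=\{(x,t):\varphi(x)\le t\}$, with the probability measure $\mu=e^{-t}\mathbf 1_P\,dx\,dt$. For $\pi=(x,t)$ in the interior of $P$, consider the Macbeath body $\mathcal M_\pi=(P-\pi)\cap(\pi-P)$. Its projection onto $\mathbb R^D$ is the symmetric convex body

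$$K_\pi=\{z:\varphi(x+z)+\varphi(x-z)\le2t\}.$$

If $\pi'=\pi+v/2$ with $v\in\mathcal M_\pi$, then

$$\tfrac12K_\pi\subset K_{\pi'}\subset\tfrac32K_\pi. \tag{8}$$

Indeed, the same inclusions hold for the Macbeath bodies. They follow from convexity of $P$ and the identities
$$\pi'\pm z/2=\tfrac12(\pi+v)+\tfrac12(\pi\pm z),\qquad\pi\pm\tfrac23z=\tfrac23(\pi'\pm z)+\tfrac13(\pi-v).$$

Call $\pi$ *bad* if (2) fails for the norm with unit ball $K_\pi$. By Theorem 1 and Fubini's theorem, $\mathbb E\,\mu(\text{bad})\le e^{-2c_1n}$ for a universal $c_1>0$. So with probability at least $1-e^{-c_1n}$ we have $\mu(\text{bad})\le e^{-c_1n}$. Assume this event and $\Omega_0$.

**Step 2: the norm of a configuration.** Take a configuration with $\widehat{\mathrm{KL}}\le cN$. Let $a=\frac1N\sum_i\varphi(x_i)$, $\pi=(m,a+1)$ and $K=K_\pi$. The particles span $\mathbb R^D$ affinely, and $\varphi(m)\le a$, so $\pi$ is interior to $P$. Put

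$$\psi(z)=\tfrac12\big(\varphi(m+z)+\varphi(m-z)\big)-\varphi(m),\qquad t_0=a+1-\varphi(m)\ge1.$$

Then $K=\{\psi\le t_0\}$, and convexity gives $\|z\|_K\le1+\psi(z)/t_0$. Because the particles are paired, $\hat{\mathbb E}\,\psi(\Gamma\xi_i)=t_0-1$. Hence $\hat{\mathbb E}\|\Gamma\xi_i\|_K\le2$. Since $\hat\Sigma\preceq2\Gamma\Gamma^\top$, (5) yields

$$\|\hat\Sigma^{1/2}v\|_K\le6|v|\quad\text{for all }v. \tag{9}$$

The fibre of $\mathcal M_\pi$ over $z\in K$ has length $2(t_0-\psi(z))$. This is at least $1$ on $K/2$. Using symmetry of $\mathcal M_\pi$, Jensen's inequality, and then (9),

$$\mu\big(\pi+\tfrac12\mathcal M_\pi\big)\ge e^{-a-1}\,2^{-2D-1}\,\mathrm{vol}(K)\ge\exp\big(-\widehat{\mathrm{KL}}-CD\log D\big)>e^{-c_1n}.$$

The last inequality uses the hypotheses on $N$ and $\widehat{\mathrm{KL}}$. So $\pi+\frac12\mathcal M_\pi$ contains a point that is not bad. By (8), inequality (2) holds for $K$ with an extra factor $3$. Therefore

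$$\mathbb E\|\hat\Sigma^{1/2}\xi\|_K\le\sqrt2\,\mathbb E\|\Gamma\xi\|_K\le C\Lambda.$$

**Step 3: the divergence.** Let $L$ be at least twice the last bound. Gaussian concentration and (9) give

$$\delta:=1-q_L(m+K)\le e^{-L^2/288}.$$

Enlarging the constant in $L\ge C\Lambda$, we may assume $\delta\le1/(10D)$.

Let $\tilde q_L$ be $q_L$ conditioned on $m+K$. It is symmetric about $m$, so $\mathbb E_{\tilde q_L}\varphi\le a+1$. Write $x=m+\hat\Sigma^{1/2}\xi/L$. Since $\mathrm{Var}|\xi|^2=2D$, conditioning lowers the mean of $|\xi|^2$ by at most $\sqrt{2D\delta}/(1-\delta)$. Therefore

$$\mathrm{KL}[\tilde q_L\|p]\le\widehat{\mathrm{KL}}+D\log L+1+\frac{\sqrt{2D\delta}}{2(1-\delta)}-\log(1-\delta),$$

which proves (3).

If $\nabla\varphi$ is $\beta$-Lipschitz, then $\psi(z)\le\beta|z|^2/2$. For $z=\hat\Sigma^{1/2}\xi/L$ we have $\mathbb E|z|^4\le3(\mathrm{tr}\,\hat\Sigma)^2$. By Cauchy–Schwarz,
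$$\mathbb E_{q_L}\varphi=\varphi(m)+\mathbb E\psi(z)\le a+1+\beta\,\mathrm{tr}(\hat\Sigma)\sqrt\delta.$$
Subtracting the entropy of $q_L$ proves (4). $\blacksquare$

## Appendix F. Minimizers

We prove Theorem 3. For the upper bound, by Theorem 2 it suffices to exhibit a lower-triangular configuration with $\widehat{\mathrm{KL}}\le CD\log\log N$.

Normalize $Z=1$. Let $\varphi_0=\min\varphi$ and $S=\{\varphi\le\varphi_0+D\}$. Convexity gives $\mathrm{vol}\{\varphi\le\varphi_0+s\}\le\max(1,s/D)^D\,\mathrm{vol}(S)$. Integrating against $e^{-s}$ gives $\mathrm{vol}(S)\ge e^{\varphi_0}/2$.

The average of $\mathrm{vol}((S-x)\cap(x-S))$ over $x\in S$ is $2^{-D}\mathrm{vol}(S)$. So $S\supset x_0+K_0$ for some $x_0$ and some symmetric convex body $K_0$ of at least that volume.

The $\ell$-position theorem and Urysohn's inequality (Pisier, 1989, Chapters 1–3) provide $\Gamma_0$ with
$$\det\Gamma_0=\mathrm{vol}(K_0),\qquad\mathbb E\|\Gamma_0\xi\|_{K_0}\le C\log D.$$
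Only $\Gamma_0\Gamma_0^\top$ matters, so we may take $\Gamma_0$ lower triangular with positive diagonal. By Gaussian concentration, with probability at least $1-1/N$ all draws satisfy $\|\Gamma_0\xi_i\|_{K_0}\le T:=C\log D\sqrt{\log N}$. The particles $x_0\pm\Gamma_0\xi_i/T$ then lie in $S$. On $\Omega_0$ they have $\widehat{\mathrm{KL}}\le D\log T+CD$, as required.

For the converse, let $p$ be uniform on $[-1,1]^D$. Finite divergence requires the Gaussian to give the cube mass at least $1/2$. Let $\sigma_j$ be the standard deviation of its $j$th coordinate given the earlier ones. Successive conditioning gives $\prod_j\mathbb P(|\sigma_jg|\le1)\ge1/2$, where $g\sim\mathcal N(0,1)$. Hence $\sum_j\mathbb P(|\sigma_jg|>1)\le\log2$.

Thus all $\sigma_j$ are at most $C$, and all but $\sqrt D$ of them are at most $C/\sqrt{\log D}$. The entropy of the Gaussian is at most $CD-\frac D2\log\log D$. Conditioning on an event of probability at least $1/2$ at most doubles the mean of $|\xi|^2$, so it raises the entropy by at most $D/2$. The divergence equals $D\log2$ minus the entropy. $\blacksquare$

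## Appendix G. Construction of the hard targets

We prove Theorem 4. Constants here may depend on $\varepsilon$, and "with high probability" means with probability tending to $1$ as $D\to\infty$. Put $k=\lceil D^{\varepsilon/2}\rceil$ and $\sigma=D^{\varepsilon/8}$, and fix an even integer $r_0\ge16/\varepsilon$.

Split points as $(u,y,z)\in\mathbb R^k\times\mathbb R^d\times\mathbb R^{d'}$, where $d=\lfloor(D-k)/2\rfloor$ and $d'=D-k-d$. Split the draws accordingly as $\xi_i=(\alpha_i,\beta_i,\zeta_i)$.

### G.1. A polynomial

We need $w$ and a polynomial $\chi(s)=\sum_{r\ge r_0}c_rs^r$ such that

$$\sum_r|c_r|(4w)^r\le\sigma,\qquad s+\chi(s)\le C\quad\text{on }[-2w,2w]. \tag{10}$$

In case (a) we also need $|s+\chi(s)|\le C$ on this interval.

In case (b), take $\chi(s)=-s^{r_0}$ and $w=\sigma^{1/r_0}/4$.

In case (a), let $a_0$ be the mean of $\sin^{r_0}$ over a period. The function $f(s)=\int_0^s(1-a_0^{-1}\sin^{r_0}t)\,dt$ is bounded. Let $\chi$ be a Taylor polynomial of $f(s)-s$ with error at most $1$ on $[-2w,2w]$. Comparing coefficients with those of $\sinh$ bounds the sum in (10) by $e^{4(r_0+1)w}/a_0$. So $w=\log\sigma/(8(r_0+1))$ works for large $D$.

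### G.2. The target

Define the feature maps

$$\Phi(\theta)=\big(\sqrt{|c_r|w^r}\,\theta^{\otimes r}\big)_r,\qquad\Psi(u)=\big(\mathrm{sign}(c_r)\sqrt{|c_r|w^{-r}}\,u^{\otimes r}\big)_r.$$

They satisfy $\langle\Phi(\theta),\Psi(u)\rangle=\chi(\langle\theta,u\rangle)$. Their squared lengths are at most $\sigma$ when $|\theta|=1$ and $|u|\le2w$.

Let $\Theta$ be a $1/2$-net of the unit sphere of $\mathbb R^k$, of size at most $5^k$. Let $T$ map the feature space to $\mathbb R^d$, with independent $\mathcal N(0,1/d)$ entries that are independent of the draws. Put $h_\theta=T\Phi(\theta)/\sqrt{k\sigma}$. For a large constant $b$, define

$$p(u,y,z)\propto e^{-(|y|^2+|z|^2)/2}\ \mathbf 1\big[\langle\theta,u\rangle+\langle h_\theta,y\rangle\le b\ \text{ for all }\theta\in\Theta\big].$$

In case (a), put absolute values on the left side of each constraint. On the support,

$$|u|\le2(b+H(y)),\qquad H(y):=\max_{\theta\in\Theta}|\langle h_\theta,y\rangle|. \tag{11}$$

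So $p$ is integrable, and it is log-concave. We prove the conclusion with high probability over $T$ and the draws together. Fubini's theorem then gives one fixed $T$ that works.

### G.3. A configuration that overfits

For $i\le n$, put $u_i=w\alpha_i/\sqrt k$ and $g_i=\sqrt{k\sigma}\,T\Psi(u_i)$. Let $G$ be the matrix with columns $g_i$. With high probability $\Omega_0$ holds, and for all $i\ne l$,

$$|u_i|\le2w,\qquad|\langle u_i,u_l\rangle|\le4w^2k^{-1/4},\qquad\big||\zeta_i|^2/d'-1\big|\le D^{-1/4}.$$

The Gram matrix of the vectors $\Psi(u_i)$ then has off-diagonal entries of size at most $\sigma k^{-r_0/4}\le\sigma D^{-2}$. Its operator norm is at most $2\sigma$, and its trace is at most $n\sigma$.

For a fixed matrix $X$, with high probability $\|TX\|_{\rm op}^2\le C(\|X\|_{\rm op}^2+\|X\|_F^2/d)$. Together with the Johnson–Lindenstrauss lemma, this shows that with high probability, for all $\theta$ and $i$,

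$$|h_\theta|^2\le\frac2k,\qquad\big|\langle h_\theta,g_i\rangle-\chi(\langle\theta,u_i\rangle)\big|\le C\sigma\sqrt{k/D}\le1,\qquad\|G\|_{\rm op}^2\le\frac{Ck\sigma^2N}D=o(D). \tag{12}$$

In case (a), extend the draws by $\xi_{n+i}=-\xi_i$ and put $u_{n+i}=-u_i$. In both cases, a configuration is a $D\times N$ matrix with nonsingular covariance whose rows lie in the span $\mathcal V$ of $\mathbf 1$ and the rows of $(\xi_i)_{i\le N}$. This span has dimension $D+1$. We build the three blocks of rows.

*First block.* Take $U=(u_i)_{i\le N}$. With high probability its centred covariance is at least $\frac{w^2}{4k}I$.

*Second block.* Let $E$ have columns

$$E_i=\frac1{d'}\sum_{l\le n}g_l\langle\zeta_l,\zeta_i\rangle,$$

and put $Q=EE^\top/N$. The matrix $G$ is independent of the $\zeta_l$ and has rank at most $d'$. So with high probability $\|\sum_lg_l\zeta_l^\top\|_{\rm op}\le3\sqrt{d'}\|G\|_{\rm op}$. By $\Omega_0$ and (12), $\|Q\|_{\rm op}\le18\|G\|_{\rm op}^2/d'\le1/2$.

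Project the rows of $(\beta_i)_{i\le N}$ orthogonally to $\mathbf 1$ and to the rows of $(\alpha_i)$ and $(\zeta_i)$. Orthonormalize them and multiply by $\sqrt N$, obtaining a matrix $F$. Given all $\alpha_i$ and $\zeta_i$, the matrix $F/\sqrt N$ is a uniformly random frame in a subspace of dimension at least $N/4$. Set

$$Y=(I-Q)^{1/2}F+E.$$

Since $FE^\top=0$, we have $YY^\top/N=I$.

*Third block.* Take $\sqrt N$ times an orthonormal basis of the orthogonal complement in $\mathcal V$ of $\mathbf 1$ and the rows of $U$ and $Y$.

*Feasibility.* For $i\le n$, the quantity $\langle\theta,u_i\rangle+\langle h_\theta,Y_i\rangle$ equals

$$\big[\langle\theta,u_i\rangle+\langle h_\theta,g_i\rangle\big]+\langle h_\theta,g_i\rangle\Big(\frac{|\zeta_i|^2}{d'}-1\Big)+\frac1{d'}\sum_{l\le n,\,l\ne i}\langle h_\theta,g_l\rangle\langle\zeta_l,\zeta_i\rangle+\langle(I-Q)^{1/2}h_\theta,F_i\rangle.$$

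The first term is controlled by (10) and (12). The second has size at most $(\sigma+1)D^{-1/4}\le1$. Given $T$, the $\alpha_l$ and $\zeta_i$, the third is centred Gaussian with variance at most $2\|G\|_{\rm op}^2|h_\theta|^2/d'\le C/k$. The fourth is conditionally subgaussian with variance proxy $C/k$.

There are at most $N5^k\le e^{2k}$ pairs $(i,\theta)$. So with high probability all constraints hold if $b$ is large enough. In case (a) the remaining particles are the negatives of these, and the constraints are symmetric.

*Free energy.* On feasible configurations, (1) equals a constant plus

$$\mathcal G=\frac1{2N}\sum_i\big(|y_i|^2+|z_i|^2\big)-\frac{d+d'}2-\frac12\log\det\hat\Sigma.$$

For our configuration the first two terms cancel. Let $\Pi$ be the projection onto the span of $\mathbf 1$ and the rows of $U$, which has rank $k+1$. Since $F\Pi=0$,

$$\det\hat\Sigma=\det\hat\Sigma_{uu}\cdot\det(I-E\Pi E^\top/N)\ge\big(w^2/(4k)\big)^k\,2^{-k-1}.$$

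Hence

$$\inf\mathcal G\le-\frac k2\log(w^2/k)+Ck. \tag{13}$$

### G.4. Every near-minimizer overfits

Take any configuration within $1$ of the infimum. Let $R\ge0$ be the divergence of the $(y,z)$-marginal of $q_1$ from the standard Gaussian. Fischer's determinant inequality gives $\mathcal G\ge R-\frac12\log\det\hat\Sigma_{uu}$. By (13),

$$(\det\hat\Sigma_{uu})^{1/2}\ge(cw/\sqrt k)^ke^R.$$

Bounding a Gaussian density by its maximum, we get $q_L(|u|\le t)\le(CtL/w)^ke^{-R}$. This equals $2^{-k}$ for $t=we^{R/k}/(2CL)$.

On the other hand, $|h_\theta|^2\le2/k$ gives $\mathbb E_\gamma e^{kH^2/8}\le\sqrt2\cdot5^k$. The variational formula for relative entropy then gives $\mathbb E_{q_1}H^2\le C(1+R/k)$. Since $H$ is convex and $L\ge1$,
$$\mathbb E_{q_L}H\le\mathbb E_{q_1}H\le Ce^{R/k}.$$
By (11) and Markov's inequality,

$$q_L(\operatorname{supp}p)\le2^{-k}+\frac{2(b+Ce^{R/k})}t\le\frac{CL}w.$$

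The values of $w$ from G.1 give (a) and (b).

Finally, in case (a) consider the norm

$$\|(u,y,z)\|=\max_{\theta\in\Theta}|\langle\theta,u\rangle+\langle h_\theta,y\rangle|+|(y,z)|/\sqrt D.$$

The configuration of G.3 has the form $\pm\Gamma\xi_i$, with $\hat{\mathbb E}\|\Gamma\xi_i\|\le b+1$. Under $\mathcal N(0,\hat\Sigma)$ the block $y$ is standard Gaussian, so the mean of this norm is at least $\frac12\mathbb E|u|-\mathbb EH\ge cw-C$. Since $\hat\Sigma\preceq2\Gamma\Gamma^\top$, the factor in (2) is at least $c_\varepsilon\log D$. $\blacksquare$
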